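# Hierarchical Clustering with Subpolynomial Approximation Ratio and Average Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a hierarchical clustering be provably good and also keep nearly all of its clusters when a random piece of the data is lost? We give a polynomial-time algorithm that achieves both goals up to subpolynomial factors. On every unweighted graph with $n$ vertices, it returns a binary tree whose expected Dasgupta cost is within $n^{o(1)}$ of the optimum. Deleting a random edge changes only $n^{1+o(1)}/|E|$ of its clusters in expectation. On graphs of maximum degree $n^{o(1)}$, the same approach makes the deletion of a random data point change only $n^{o(1)}$ clusters. These bounds hold under shared randomness and assume no cluster structure. The main tool is a nonlinear diffusion whose logarithm is, at every vertex, $O(\log^2 n)$-Lipschitz in the logarithms of the edge weights.

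## 1 Introduction

The clusters of a dendrogram are often reported as findings about the data, so they should survive the loss of a random observation. Hara et al. (2024) formalized this requirement through average sensitivity and gave a stable divisive algorithm. Their quality guarantee compares a single split with the best of $\binom n2$ centroid cuts. It does not compare the tree with an optimal hierarchy, and the trade-off between stability and Dasgupta's cost was studied only experimentally.

Either goal can be met alone. A fixed tree is perfectly stable, and recursive sparsest cut is an $O(\sqrt{\log n})$-approximation. The goals conflict because one deletion can change which cut is best at the root, after which a divisive algorithm may rebuild everything below it.

In this work, we show that the approximation ratio and the average number of changed clusters can both be $n^{o(1)}$. To our knowledge, this was open even for graphs of degree three. Our tree also represents every cut of the graph within an expected factor $n^{o(1)}$. The algorithm is run from scratch on each input, and two runs share only their random bits.

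The construction has three parts. First, for each scale we compute a *cover*, a family of soft clusters that leak very little across any cut. We build it from additions, multiplications, divisions and a nonlinear diffusion, so each entry depends mildly on the logarithms of the weights. Second, we randomly fade edges or points, which turns this infinitesimal stability into stability under deletion. Third, we round each cover to a random map on the vertices and compose the maps. Covers at different scales are computed independently, so instability does not compound between them.

The result is theoretical: both the $n^{o(1)}$ factor and the polynomial running time are large. The bound for point deletion needs a sparse similarity graph. For arbitrary weights, including the dense Gaussian graphs of Hara et al., we prove stability under multiplicative noise instead (Section 6).

## 2 Related Work

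**Hierarchical Clustering.** Dasgupta (2016) introduced the cost function, and Charikar and Chatziafratis (2017) gave an $O(\sqrt{\log n})$-approximation. Differentially private algorithms incur additive error (Imola et al., 2023; Eliáš et al., 2026). Li et al. (2025) combined stability and approximation for hierarchical Euclidean $k$-median, which is a different objective.

**Average Sensitivity.** The notion is due to Murai and Yoshida (2019) and Varma and Yoshida (2021). For spectral clustering and minimum $s$–$t$ cut, the bounds of Peng and Yoshida (2020), Varma and Yoshida (2021) and Liu et al. (2024) are polynomial in $n$ or depend on the spectrum. Fleming and Yoshida (2024) proved sensitivity lower bounds for several approximation problems.

**Hierarchies That Preserve Cuts.** Trees that approximate all cuts originate with Räcke (2002). The closest work to ours is the dynamic expander hierarchy of Goranci et al. (2021), which maintains such a tree with quality and update time $n^{o(1)}$. That tree depends on the update history, so their result does not compare two runs from scratch. Our covers are a fractional analogue of their boundary-linked decompositions.

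**Techniques.** Limiting flux in proportion to density appears in flux-limited diffusion (Rosenau, 1992) and is related to capacity releasing diffusion (Wang et al., 2017). Lemma B.2 is a nonlinear, pointwise relative of the localization of electrical flows (Schild et al., 2018). Repeated mixing follows the idea of the cut-matching game (Khandekar et al., 2009). Fading is a form of bagging (Soloff et al., 2024), and Lemma C.1 adapts the sampling argument of Karger et al. (1995).

## 3 Preliminaries

Let $V=\{1,\dots,n\}$ and $\bar U=V\setminus U$. For a vector $\mu$ and a matrix $B$, we write $\mu(U)$ and $B(J,U)$ for the sums of the corresponding entries. We assume that $n$ exceeds a sufficiently large constant, since otherwise a fixed tree suffices.

### 3.1 Hierarchical Clustering

A hierarchical clustering $T$ is a rooted binary tree with leaf set $V$. We identify it with its family of *clusters*, the leaf sets of its subtrees. For a weighted graph $G=(V,E,w)$, Dasgupta's cost is
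$$\mathrm{cost}(T)=\sum_{uv\in E}w_{uv}\,|T[u\vee v]|,$$
where $T[u\vee v]$ is the smallest cluster containing $u$ and $v$. The minimum cost $\mathsf{OPT}$ is at least twice the total weight.

### 3.2 Graph-Theoretic Notions

Let $\delta(U)$ be the weight of the edges leaving $U$, and let $\delta^+(U)=\delta(U)+n^{-8}$. Given a scale $\gamma>0$ and $h\in\mathbb R_{\ge0}^V$, define
$$c(h)=\gamma\sum_u h_u+\sum_{uv\in E}w_{uv}|h_u-h_v|,\qquad c(U)=c(1_U)=\gamma|U|+\delta(U).$$
The function $c$ is subadditive and satisfies the coarea formula $c(h)=\int_0^\infty c(\{h>s\})\,ds$.

### 3.3 Exponential Clocks

Draw independent standard exponential variables $(\tau_t)_{t\in V}$. For a nonzero vector $a\ge0$, let $\mathrm{win}(a)=\arg\min_t\tau_t/a_t$. This rounding is standard (Kleinberg and Tardos, 2002; Buchbinder et al., 2013).

**Lemma 3.1.** *We have $\Pr[\mathrm{win}(a)=t]=a_t/\|a\|_1$ and*
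$$\Pr[\mathrm{win}(a)=t\ne\mathrm{win}(a')]\le\frac{|a_t-a'_t|}{\|a\|_1}+\frac{a_t\|a-a'\|_1}{\|a\|_1^2}.$$

Indeed, $t$ wins for both vectors if it wins for the vector equal to $\min(a,a')$ at $t$ and to $\max(a,a')$ elsewhere. This has probability at least $(a_t-|a_t-a_t'|)/(\|a\|_1+\|a-a'\|_1)$.

## 4 Average Sensitivity of Hierarchical Clustering

### 4.1 Distance between Hierarchical Clusterings

We use the distance of Robinson and Foulds (1981), $d(T,T')=|T\triangle T'|$. It counts a cluster as changed even if only one member changes. Hara et al. instead compare nodes position by position, so that exchanging the two children of the root can cost $\Omega(n)$. We make no claim for that distance.

### 4.2 Average Sensitivity

We treat two deletion models together. In the *edge model*, each edge is a *unit*. In the *point model*, the edges at each vertex form a unit. Thus every edge lies in at most two units. We assume that edge weights are at least $1$ and that each unit has total weight at most a given parameter $\Delta\le n$. For unweighted graphs in the edge model, $\Delta=1$.

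Let $G-x$ be $G$ without the edges of unit $x$. A deleted point is treated as an isolated identifier and dropped from the output. Dropping it from both trees increases neither their cost nor their distance.

**Definition 4.1** (after Hara et al., 2024). The average sensitivity of an algorithm $\mathcal A$ under shared randomness is $\mathbf E_{x,\pi}\,d(\mathcal A_\pi(G),\mathcal A_\pi(G-x))$, where $x$ is a uniformly random unit and $\pi$ is the string of random bits.

This quantity bounds the earth mover's version of average sensitivity from above.

## 5 Stable Hierarchical Clustering by Diffusion

### 5.1 Algorithm Description

Set
$$\xi=n^{-10},\quad\epsilon=n^{-20},\quad\Lambda=21\ln n,\quad r=\lceil(\ln n)^{1/5}\rceil,\quad K=n^{1/r}.$$
Note that $K$ exceeds every fixed power of $\Lambda$ and of $2^r$. All scales satisfy $n^{-2}\le\gamma\le n^2$.

Each vertex $t$ also serves as the *label* of a soft cluster $Z^t\in\mathbb R_{\ge0}^V$. We write $Z_u=(Z_u^t)_{t\in V}$. We call $Z$ a *$(\gamma,\Gamma)$-cover* if, for all $u\in V$ and $U\subseteq V$,

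- (C1) $1/\Gamma\le\|Z_u\|_1\le\Gamma$,
- (C2) $\sum_{t\in V}c(Z^t1_U)\le\Gamma\,c(U)$,
- (C3) $\sum_{t\notin U}c(Z^t1_U)\le\Gamma\,\delta^+(U)$.

Condition (C2) says that the clusters have boundary about $\gamma$ per vertex. Condition (C3) says that little of their mass or boundary is separated from their labels by a light cut.

For $p\ge p'>0$, define
$$g(p,p')=-g(p',p)=p\ln\Big(1+\frac{p-p'}{\epsilon p}\Big).$$
Given sinks $\lambda$ and sources $b$, let $\mathrm{Diff}(w,\lambda,b)$ be the positive solution $y$ of
$$\sum_{v\neq u} w_{uv}\,g(y_u,y_v)+\lambda_uy_u=b_u\qquad(u\in V).\tag{1}$$
Even a tiny relative gradient drives a flux comparable to the density, and the flux per unit weight never exceeds $\Lambda$ times the density.

ROUTE runs one diffusion for each label. It strengthens the sinks where too many labels accumulate.

**Algorithm 1:** ROUTE$(w,\mu,B)$

1. Set $\lambda\leftarrow\mu$. Throughout, let $y^t=\mathrm{Diff}(w,\lambda,B(t,\cdot)+\xi)$ and $m=\sum_ty^t$ for the current $\lambda$.
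2. For $a=r,r-1,\dots,1$, repeat $2r$ times: set $\lambda_u\leftarrow\lambda_u(1+m_u/K^a)$ for all $u$ simultaneously.
3. Return $\lambda$ and $(y^t)_t$.

In COVER, each vertex $u$ has a mass $\mu_u$, of which $B(t,u)$ is held by label $t$. Mass at a vertex where its label has high density is retired. The rest is handed to the vertices at which that label is absorbed. Vertices with mass left over receive more mass in the next phase.

**Algorithm 2:** COVER$(w,\gamma)$

1. Set $Z\leftarrow0$ and $\mu_u\leftarrow\gamma$ for all $u$.
2. Repeat the following *phase* $3r$ times.
   - Set $B\leftarrow\mathrm{diag}(\mu)$, $\kappa\leftarrow\mu$ and $R\leftarrow0$.
   - For $j=0,\dots,2r-1$:
     - Set $(\lambda,y)\leftarrow\mathrm{ROUTE}(w,\mu,B)$ and $Z^t\leftarrow Z^t+y^t$.
     - Let $\theta_t=\kappa_t/(\gamma K^{j+2})$ and $\chi^t_u=\theta_t/(\theta_t+y^t_u)$.
     - Let $X(t,u)=B(t,u)\chi_u^t$, $A(t,s)=\lambda_sy_s^t\chi_s^t$ and $N_t=A(t,V)+\kappa_t/K$.
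     - Set $B(s,u)\leftarrow\sum_tA(t,s)X(t,u)/N_t$ and $R_u\leftarrow R_u+\sum_t\kappa_tX(t,u)/(KN_t)$.
     - Set $\kappa\leftarrow\lambda$.
   - Let $\mu_u^-=R_u+B(V,u)$, and set $\mu_u\leftarrow\gamma+\sqrt K\,\mu_u^-$.
3. Return $Z$.

The next procedure smooths COVER against deletions.

**Algorithm 3:** FADE$(G,\gamma)$. Return the average of $n^3$ independent samples $Y$, each drawn as follows.

1. Call each unit *faded* independently with probability $\rho=\min(\gamma,1)/4$. Let $\omega_x$ be uniform in $[0,1]$ if $x$ is faded, and $0$ otherwise.
2. For every pair $e$, let $\hat w_e=\max\{\xi,\ w_e\prod_{x\ni e}n^{-11\omega_x}\}$, where $w_e=0$ for non-edges. Let $\hat Z=\mathrm{COVER}(\hat w,\gamma)$.
3. Call an edge *intact* if it lies in no faded unit. A *piece* is a connected component of the graph of intact edges. It is *small* if it has fewer than $1/\gamma$ vertices.
4. If $u$ lies in a small piece $C$, let $Y_u$ be the indicator vector of the label $\min C$. Otherwise let $Y_u=\hat Z_u$.

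Finally, we compose the rounded covers.

**Algorithm 4:** DHC$(G)$ (Diffusion Hierarchical Clustering)

1. Let $L=\lceil\sqrt{\ln n/\ln(\Delta K)}\rceil$, $\alpha=n^{4/L}$ and $\gamma_i=n^2\alpha^{-i}$.
2. For $i=1,\dots,L$, with fresh randomness, compute $Z=\mathrm{FADE}(G,\gamma_i)$ and let $f_i(u)=\mathrm{win}(Z_u)$.
3. Let $F_0$ be the identity and $F_i=f_i\circ F_{i-1}$. The *address* of $u$ is the concatenation of fixed-length binary codes of $F_L(u),\dots,F_0(u)$.
4. Return the tree whose clusters are the nonempty sets of all vertices with a given address prefix.

### 5.2 Theoretical Properties

Below, $\beta$ denotes a quantity of the form
$$\beta=\exp\Big(O\big(\log^{9/10}n+\sqrt{\log n\,\log\Delta}\big)\Big).$$
It is $n^{o(1)}$ whenever $\Delta=n^{o(1)}$.

**Theorem 5.1.** *DHC runs in polynomial time.*

**Theorem 5.2.** *The output $T$ of DHC satisfies $\mathbf E[\mathrm{cost}(T)]\le\beta\cdot\mathsf{OPT}$. Moreover, every $U\subseteq V$ with $\delta(U)>0$ is the symmetric difference of a family $\mathcal C_U$ of clusters of $T$ with $\mathbf E\sum_{C\in\mathcal C_U}\delta(C)\le\beta\,\delta(U)$.*

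**Theorem 5.3.** *Under shared randomness, $\sum_x\mathbf E\,d(\mathrm{DHC}(G),\mathrm{DHC}(G-x))\le\beta n$. Hence the average sensitivity is at most $\beta n/|E|$ in the edge model and at most $\beta$ in the point model.*

The last two theorems rest on the following lemmas.

**Lemma 5.4.** *If every pair has weight in $[\xi,n]$, then $Z=\mathrm{COVER}(w,\gamma)$ is a $(\gamma,K^{O(1)})$-cover. Moreover, for all $t$ and $u$,*
$$\sum_e\Big|\frac{\partial\ln Z_u^t}{\partial\ln w_e}\Big|\le\Theta:=\Lambda^{O(r^4)}.$$

**Lemma 5.5.** *There is $\Gamma=\Delta K^{O(1)}$ such that $Z=\mathrm{FADE}(G,\gamma)$ always satisfies (C1) and is a $(\gamma,\Gamma)$-cover of $G$ with probability at least $1-n^{-20}$. Let $Z^{(x)}$ be the output on $G-x$, and let $n_u$ be the size of the component of $u$ in $G$. Then, for every $u$,*
$$\sum_x\mathbf E\|Z_u-Z_u^{(x)}\|_1\le\Gamma\Theta\min\{1+1/\gamma,\ n_u\}.$$

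## 6 Stability under Perturbation of All Weights

Now let $w\ne0$ be an arbitrary nonnegative weight function. Rescale it to have maximum $1$. Run DHC with $\Delta=1$, replacing FADE by $\mathrm{COVER}(\max(w,\xi),\gamma_i)$.

**Theorem 6.1.** *This algorithm has expected cost at most $\beta\cdot\mathsf{OPT}$, where $\beta=\exp(O(\log^{9/10}n))$. Suppose that $e^{-\nu}w\le w'\le e^\nu w$. Under shared randomness, the trees for $w$ and $w'$ coincide after removing a random set that contains each point with probability at most $\beta\nu$.*

For Gaussian similarities, this covers any movement of all the points that changes each exponent by at most $\nu$.

## 7 Conclusions

We showed that a hierarchy can approximate Dasgupta's cost, represent every cut and have low average sensitivity, each up to a subpolynomial factor. Three questions remain open here: whether the factors can be made polylogarithmic, whether they hold for worst-case deletions, and whether point deletion can be handled for arbitrary weights.

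## A Proof of Theorem 5.1

Call $(w,\lambda,b)$ *admissible* if every pair has weight in $[\xi,n]$, and $\lambda_u\le4n^3$ and $\xi\le b_u\le2\lambda_u$ for all $u$. Appendix B shows that all calls to Diff are admissible. Let $\Phi(y)$ denote the left side of (1).

**Lemma A.1.** *For admissible data, (1) has a unique positive solution, and $n^{-14}\le y\le2$. The solution is continuously differentiable in the data and is nonincreasing in $\lambda$. The Jacobian of $\Phi$ has a nonnegative inverse.*

*Proof.* For $p\ge p'$ and $s=1-p'/p$, we have
$$\partial_1g=\ln(1+s/\epsilon)+\frac{1-s}{\epsilon+s},\qquad\partial_2g=-\frac1{\epsilon+s}.\tag{2}$$
At $s=0$ these agree with the formulas for $p\le p'$. Hence $g$ is $C^1$, with $0<\partial_1g\le2/\epsilon$ and $\partial_2g<0$.

The map $y\mapsto y+n^{-23}(b-\Phi(y))$ therefore has a nonnegative Jacobian $P$. By antisymmetry of $g$, its column sums are $1-n^{-23}\lambda_u$. So the map preserves order and is an $\ell_1$-contraction on the positive orthant. It preserves the box $[\min b/\lambda,\max b/\lambda]^V$, which gives existence, uniqueness and the range.

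Increasing $\lambda$ lowers the map pointwise and hence lowers its fixed point. The inverse Jacobian of $\Phi$ is $n^{-23}\sum_kP^k\ge0$, and the implicit function theorem gives differentiability. ∎

*Proof of Theorem 5.1.* The contraction factor is $1-n^{-O(1)}$, so each bit of Diff takes polynomial time. DHC makes polynomially many calls and arithmetic operations. We analyze it in exact arithmetic. COVER has depth $O(r^4)$, and each of its operations amplifies relative error at most polynomially. Thus, by Lemma 3.1, polynomially many bits reproduce the exact output except with probability $2^{-n}$. ∎

## B Proof of Lemma 5.4

### B.1 Estimates for the Diffusion

Fix admissible data with solution $y$. Orient each pair $e=(u,v)$ so that $y_u\ge y_v$, and write
$$\nabla_eh=h_u-h_v,\quad q_e=w_eg(y_u,y_v),\quad s_e=1-y_v/y_u,\quad\ell_e=\ln(y_u/y_v).$$
Then $0\le q_e\le\Lambda w_ey_u$ and $s_e\le\ell_e\le\Lambda$. For every $h\in\mathbb R^V$, equation (1) gives
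$$\sum_eq_e\nabla_eh+\sum_u\lambda_uy_uh_u=\sum_ub_uh_u.\tag{3}$$
Let $\partial_U(y)=\sum_{u\in U,v\notin U}w_{uv}(y_u+y_v)$.

**Lemma B.1.** *For every $U$, we have $\sum_{u\in U}\lambda_uy_u\le b(U)+\Lambda\partial_U(y)$. If $\lambda\ge\gamma$, then $c(y1_U)=O(\Lambda^2)(b(U)+\partial_U(y))$.*

*Proof.* The first claim is (3) with $h=1_U$. Taking $h=1_U\ln(n^{14}y)$, whose values lie in $[0,\Lambda]$, gives
$$\sum_{e\subseteq U}q_e\ell_e\le\Lambda b(U)+\Lambda^2\partial_U(y).$$
If $s_e\ge\epsilon$, then $q_e\ell_e\ge(\ln2)w_ey_us_e=(\ln2)w_e\nabla_ey$. The pairs in $U$ with $s_e<\epsilon$ contribute at most $2\epsilon n^2|U|\le b(U)$ to $\sum_e w_e\nabla_ey$. The remaining terms of $c(y1_U)$ are at most $\sum_{u\in U}\lambda_uy_u+\partial_U(y)$. ∎

**Lemma B.2.** *If the logarithm of every entry of $w,\lambda,b$ changes at rate at most $1$, then every $\ln y_z$ changes at rate $O(\Lambda^2)$.*

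*Proof.* Let $\mathcal L$ be the Jacobian of $\Phi$ with respect to $\ln y$, and put $a_e=w_ey_v/(\epsilon+s_e)$. By (2), for all vectors $\phi,\psi$,
$$\langle\phi,\mathcal L\psi\rangle=\sum_eq_e\psi_u\nabla_e\phi+\sum_ea_e\nabla_e\psi\nabla_e\phi+\sum_u\lambda_uy_u\psi_u\phi_u.\tag{4}$$
Using (3) with $h=\psi\phi$, we also have
$$\langle\phi,\mathcal L\psi\rangle=-\sum_eq_e\phi_v\nabla_e\psi+\sum_ea_e\nabla_e\psi\nabla_e\phi+\sum_ub_u\psi_u\phi_u.\tag{5}$$
By Lemma A.1, there is $\phi\ge0$ with $\langle\phi,\mathcal L\psi\rangle=\psi_z$ for all $\psi$. Taking $\psi=1$ in (5) gives $\sum_u b_u\phi_u=1$, so $\phi\le1/\xi$.

Define
$$I=\sum_eq_e(\phi_v-\phi_u)_+,\qquad I'=\sum_eq_e(\phi_u-\phi_v)_+.$$
Equation (3) with $h=\phi$ gives $I'+\sum_u\lambda_uy_u\phi_u=1+I$. Differentiating (1) and pairing with $\phi$ shows that the rate of change of $\ln y_z$ is at most
$$\sum_ub_u\phi_u+\sum_u\lambda_uy_u\phi_u+I+I'=2+2I.$$
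We bound $I$ using two test vectors.

First take $\psi=\ln(1+\phi/\xi)$ in (4). Let $\Psi(p)=\int_0^p\ln(1+p'/\xi)\,dp'$. By convexity, $\psi_u\nabla_e\phi\ge\nabla_e\Psi(\phi)$ and $\psi\phi\ge\Psi(\phi)\ge0$. By (3), the first and third sums in (4) then have a nonnegative total. Hence
$$\sum_ea_e\nabla_e\psi\nabla_e\phi\le\psi_z\le\Lambda,\tag{6}$$
and every term on the left is nonnegative.

Next take the test vector $\ln(2/y)$, whose values lie in $[0,\Lambda]$, in (5). Since $y_v\ell_e\le y_us_e$, we have $a_e\ell_e\le w_ey_us_e/(\epsilon+s_e)\le q_e$. Therefore
$$\sum_eq_e\ell_e\phi_v\le\Lambda+\sum_ea_e\ell_e\nabla_e\phi\le\Lambda+I'\le\Lambda+1+I.\tag{7}$$

Consider the pairs with $\phi_v-\phi_u\le\frac12(\ell_e+\epsilon)(\phi_v+\xi)$. By (7), $\sum_eq_e\le n^3\Lambda$ and $\epsilon\phi\le\xi$, they contribute at most $\frac12(\Lambda+1+I)+1$ to $I$.

Every other pair has $\ell_e<2$ and
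$$\psi_v-\psi_u\ge\frac{\phi_v-\phi_u}{\phi_v+\xi}\ge\frac{s_e+\epsilon}2.$$
For such a pair, $a_e(\psi_v-\psi_u)\ge w_ey_v/2\ge q_e/(15\Lambda)$. By (6), these pairs contribute at most $15\Lambda^2$. Hence $I\le30\Lambda^2+\Lambda+3$. ∎

### B.2 Analysis of ROUTE

**Lemma B.3.** *Suppose that $\mu\ge\gamma$, $\mu(V)\le2\gamma n$ and $B(V,u)\le\mu_u$ for all $u$. Then all calls in ROUTE are admissible, and its output satisfies $m\le K^2$ and $\lambda(U)\le2\mu(U)+K^3\delta(U)$ for all $U$.*

*Proof.* The total source at $u$ is at most $\mu_u+n\xi\le2\mu_u$. By Lemma B.1, one update increases $\lambda(U)$ by at most
$$\big(2\mu(U)+2\Lambda\|m\|_\infty\delta(U)\big)/K^a.\tag{8}$$
There are $2r^2$ updates, so $\lambda(V)\le2\mu(V)\le4\gamma n$ throughout. This gives admissibility.

Initially $m\le2n\le K^{r+2}$, and $m$ never increases. After the updates with parameter $a$, we have $m\le K^{a+1}$. Otherwise some $\lambda_u$ was multiplied by at least $K$ in all $2r$ of them, giving $\lambda_u\ge\gamma n^2>4\gamma n$. Thus $m\le K^{a+2}$ whenever parameter $a$ is used, and $m\le K^2$ at the end. Summing (8) completes the proof. ∎

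### B.3 Analysis of COVER

Write $\mathrm{cr}_U(B)=B(U,\bar U)+B(\bar U,U)$.

**Lemma B.4.** *Suppose that a phase starts with $\mu\ge\gamma$ and $\mu(V)\le2\gamma n$. Then $B(V,u)\le\mu_u$ and $\mathrm{cr}_U(B)\le K^4\delta(U)$ throughout the phase. At its end, before $\mu$ is updated,*
$$\mu^-(U)\le\frac{5r}K\mu(U)+K^5\delta(U),\qquad\mu_u^-\ge(1-K^2\|Z_u\|_1)\mu_u.$$

*Proof.* We show by induction that, after $j$ steps,
$$B(V,u)\le\mu_u,\qquad B(t,u)\le\frac{\kappa_t\mu_u}{\gamma K^j},\qquad\mathrm{cr}_U(B)\le(2^j-1)K^3\delta(U).\tag{9}$$
These hold for $j=0$. The first bound lets us apply Lemma B.3, so $\kappa(U)\le2\mu(U)+K^3\delta(U)$ at all times.

Let $B'$ be the updated matrix. The first bound persists because $B'(V,u)\le X(V,u)\le B(V,u)$. The second persists because $A(t,s)/N_t\le\lambda_s\theta_tK/\kappa_t=\lambda_s/(\gamma K^{j+1})$.

For the third, $\chi^t$ is a decreasing function of $y^t$, so (3) with $h=\chi^t$ gives $X(t,V)\le A(t,V)$. Hence the array $A(t,s)X(t,u)/N_t$ has marginals bounded by $A$ and by $B$. If $U$ separates $s$ from $u$, then it separates $t$ from one of them. Thus $\mathrm{cr}_U(B')\le\mathrm{cr}_U(A)+\mathrm{cr}_U(B)$. Lemma B.1, applied to $U$ and $\bar U$, together with $\xi|U||\bar U|\le\delta(U)$, gives
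$$\mathrm{cr}_U(A)\le\mathrm{cr}_U(B)+(2+4\Lambda K^2)\delta(U).$$
This proves (9).

One step increases $R(U)$ by at most $\kappa(U)/K$ from labels in $U$, and by at most $\mathrm{cr}_U(B)$ from the other labels. At the end, (9) gives $B(V,u)\le4\mu_u/n$. Summing proves the upper bound on $\mu^-$.

The quantity $R_u+B(V,u)$ starts at $\mu_u$. In one step it decreases by
$$\sum_tB(t,u)(1-\chi_u^t)\le\sum_tB(t,u)y_u^t/\theta_t\le K^2\mu_um_u.$$
Summing proves the lower bound. ∎

*Proof of Lemma 5.4.* By Lemma B.4 and induction over phases,
$$\mu(U)\le2\gamma|U|+K^6\delta(U)\tag{10}$$
always holds. In particular, $\mu(V)\le2\gamma n$.

The output is a sum of $6r^2$ families, each with $m\le K^2$. If it had $\|Z_u\|_1<1/(2K^2)$, then every phase would multiply $\mu_u$ by at least $\sqrt K/2$. The final value would be at least $\gamma n^{3/2}/8^r>2\gamma n$, a contradiction. This proves (C1).

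For each family and each label set $J$, Lemma B.1 gives
$$\sum_{t\in J}c(y^t1_U)=O(\Lambda^2)\big(B(J,U)+\xi|J||U|+K^2\delta(U)\big).$$
Taking $J=V$ and using (10) proves (C2). Taking $J=\bar U$ and using Lemma B.4 proves (C3).

Finally, COVER is a fixed circuit of depth $O(r^4)$. Its gates are sums, products and quotients of positive quantities, and calls to Diff. Entries that are identically zero can be omitted. A sum does not increase the largest logarithmic rate of change of its inputs. A product or quotient at most doubles it, and Diff multiplies it by $O(\Lambda^2)$. Thus if every $\ln w_e$ changes at rate $\pm1$, then $\ln Z_u^t$ changes at rate at most $\Lambda^{O(r^4)}$. Choosing the signs to match the partial derivatives proves the claim. ∎

## C Proof of Lemma 5.5

### C.1 Cover Properties

Fix one sample. Let $V_0$ be the union of its small pieces, and let $\hat c,\hat\delta$ denote $c,\delta$ for the weights $\hat w$. We must account for the true weight of the faded edges.

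**Lemma C.1.** *There is $\eta=O(\Delta\log n)$ such that the following hold with probability at least $1-n^{-27}$. Every small piece $C$ has $c(C)\le\eta$, and every $h\ge0$ satisfies $c(h1_{V\setminus V_0})\le\eta\,\hat c(h)$.*

*Proof.* Fix a vertex $u$ and an edge set $E_0$. Explore the component $S$ of $u$ in the graph of intact edges outside $E_0$. In the point model, first reveal whether $u$ is faded. If it is, then $S=\{u\}$ and $\delta(S)\le\Delta$.

Otherwise, and in the edge model, repeatedly examine an edge outside $E_0$ that leaves the current set. Reveal that edge, or its outer endpoint in the point model, unless it is already revealed. Each unfaded outcome adds a vertex. At the end, every edge leaving $S$ lies in $E_0$ or in a revealed faded unit.

The outcomes form a prefix of an independent Bernoulli$(\rho)$ sequence. Let $N$ count the faded outcomes before the $k$-th unfaded one. Then
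$$\mathbf E\,2^N=\Big(\frac{1-\rho}{1-2\rho}\Big)^k\le2^{3\rho k}.$$
So $N\le3\rho k+30(|E_0|+1)\log_2n$ except with probability $n^{-30(|E_0|+1)}$. A union bound over $u$, $E_0$ and $k\le n$ gives failure probability at most $n^{-27}$.

Now let $S$ be any set that induces a connected graph of intact edges. Take $E_0$ to be its intact boundary, and let $\delta_0(S)\ge|E_0|$ be the weight of that boundary. We obtain
$$c(S)=O(\Delta\log n)\big(\gamma|S|+\delta_0(S)+1\big).$$
This proves the claim for small pieces.

If $S$ avoids $V_0$, then $\delta_0(S)\ge1$ or $\gamma|S|\ge1$, so the term $+1$ can be absorbed. For an arbitrary $U$, sum over the intact components of $U\setminus V_0$ and use $\delta_0(U\setminus V_0)\le\delta_0(U)\le\hat\delta(U)$. This gives $c(U\setminus V_0)\le\eta\hat c(U)$. The coarea formula extends the bound to functions. ∎

With probability at least $1-n^{-20}$, Lemma C.1 holds for all samples and, by a Chernoff bound, each unit is faded in at most a $2\rho$ fraction of them. Assume this event. Condition (C1) holds for every sample. By convexity of $c$, it suffices to prove (C2) and (C3) on average over the samples.

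Since $\hat\delta(U)\le\delta(U)+\xi|U||\bar U|$, we have $\hat c(U)\le2c(U)$ and $\hat\delta^+(U)\le2\delta^+(U)$. Lemmas 5.4 and C.1 therefore give (C2) and (C3) for the functions $\hat Z^t1_{V\setminus V_0}$.

It remains to sum $c(C\cap U)$ over the small pieces $C$. At most $\delta(U)$ pieces meet both $U$ and $\bar U$, and they contribute at most $(\eta+1)\delta(U)$. A piece inside $U$ has its label in $U$, so it affects only (C2).

Fix a spanning forest of $G$. A piece inside $U$ with nonzero boundary has a non-intact forest edge on that boundary. At most $|U|+\delta(U)$ forest edges meet $U$, and each borders at most two pieces. The average number of such pieces is thus at most $8\rho(|U|+\delta(U))\le2c(U)$. So the pieces inside $U$ contribute at most $\gamma|U|+2\eta c(U)$ on average.

### C.2 Sensitivity of the Cover

It suffices to treat one sample. Deleting $x$ has the same effect as declaring $x$ faded with $\omega_x=1$. Fix $u$, and define
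$$J_x(\omega)=11\ln n\sum_{e\in x}\sum_t\Big|\frac{\partial\hat Z_u^t}{\partial\ln\hat w_e}\Big|.$$
By Lemma 5.4, $\sum_xJ_x(\omega)\le K^{O(1)}\Theta$ for every $\omega$. Integrating in the coordinate $\omega_x$ gives
$$\mathbf E\|\hat Z_u-\hat Z_u^{(x)}\|_1\le\mathbf E\int_0^1J_x\,d\omega_x=\mathbf E[J_x\mid x\text{ faded}]\le\mathbf E[J_x]/\rho.$$
These terms sum to at most $K^{O(1)}\Theta/\rho$.

Let $C$ and $C^{(x)}\subseteq C$ be the pieces of $u$ before and after the deletion. If $C^{(x)}$ is not small, both runs use the output of COVER. If $C^{(x)}=C$ is small, both runs give the same $Y_u$. Call the remaining case $\mathcal B_x$. In that case $Y_u$ changes by at most $K^{O(1)}$.

On $\mathcal B_x$, the piece $C^{(x)}$ is small and $x$ contains an edge leaving it. This last event is independent of whether $x$ is faded, and $C^{(x)}=C$ when $x$ is faded. Hence
$$\rho\sum_x\Pr[\mathcal B_x]\le2\,\mathbf E[\delta(C)\,1_{C\text{ small}}]\le2\eta+1.$$
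Since $1/\rho\le4(1+1/\gamma)$, this proves the bound with $1+1/\gamma$. It implies the bound with $n_u$, up to a factor $2$, when $n_u\ge1/\gamma$.

If $n_u<1/\gamma$, only $\mathcal B_x$ can change $Y_u$. That event requires $x$ to meet a fixed spanning tree of $C$, which at most $2n_u$ units do. ∎

## D Proof of Theorem 5.2

Condition on the outputs of FADE, and assume that all are covers. The opposite event has probability at most $Ln^{-20}$ and contributes negligibly to every bound below.

### D.1 Rounding and Composition

Let $H=13\Gamma^4$.

**Lemma D.1.** *Let $f(u)=\mathrm{win}(Z_u)$ for a $(\gamma,\Gamma)$-cover $Z$, and let $S=U\triangle f^{-1}(U)$. Then*

1. $\mathbf E[\gamma|S|+\delta^+(S)]\le H\delta^+(U)$,
2. $\mathbf E\,\delta^+(f^{-1}(U))\le H\delta^+(U)$,
3. $\sum_{t\in U}\mathbf E\,\delta^+(f^{-1}(t))\le H(\gamma|U|+\delta^+(U))$.

*Proof.* Let $\sigma_u=\sum_vw_{uv}\|Z_u-Z_v\|_1$. For every set $U'$, (C1) and (C2) give
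$$\sigma(U')\le2\sum_tc(Z^t1_{U'})+2\Gamma\delta(U')\le4\Gamma c(U').$$
By the coarea formula, $\sum_u\sigma_uh_u\le4\Gamma c(h)$ for all $h\ge0$. Lemma 3.1 now yields
$$\mathbf E\,c(f^{-1}(t)\cap U)\le2\Gamma c(Z^t1_U)+\Gamma^2\sum_{u\in U}\sigma_uZ_u^t\le6\Gamma^3c(Z^t1_U).$$

The set $S$ is the union of the sets $f^{-1}(t)\cap U$ for $t\notin U$ and $f^{-1}(t)\cap\bar U$ for $t\in U$. So (C3) gives $\mathbf E\,c(S)\le12\Gamma^4\delta^+(U)$, which implies the first two claims. For the third, split $f^{-1}(t)$ between $U$ and $\bar U$, apply (C2) and (C3) respectively, and use $n^{-8}\le\gamma$. ∎

Call $F_i^{-1}(t)$ the *fiber* of $t$ at level $i$. Every nonempty fiber is a cluster of $T$. Define $D_i(t)=\mathbf E\,\delta(F_i^{-1}(t))$ and $M=\alpha LH^L$. By the choice of $L$, the quantities $M$, $\Lambda^L$, $\Gamma$ and $\Theta$ are all bounded by an expression of the form $\beta$.

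**Lemma D.2.** *For every $U\subseteq V$ and every level $i$ (with $i\ge1$ in (12)),*
$$D_i(U)\le H^i(\gamma_i|U|+\delta^+(U)),\tag{11}$$
$$\mathbf E\,D_{i-1}(U\triangle f_i^{-1}(U))\le M\delta^+(U),\tag{12}$$
$$\gamma_i\,\mathbf E|U\triangle F_i^{-1}(U)|\le M\delta^+(U).\tag{13}$$

*Proof.* For $i=0$, (11) holds because weighted degrees are at most $n^2=\gamma_0$. For $i\ge1$, apply the second claim of Lemma D.1 to the independent maps $f_1,\dots,f_{i-1}$, and the third claim to $f_i$. Inequality (12) follows from (11), the first claim and $\gamma_{i-1}=\alpha\gamma_i$.

For (13), let $U_i=U$ and $U_{j-1}=f_j^{-1}(U_j)$. Then $\gamma_i|U\triangle U_0|\le\sum_j\gamma_j|U_j\triangle U_{j-1}|$. Since $U_j$ is independent of $f_j$, each term has expectation at most $H^i\delta^+(U)$. ∎

### D.2 Representation of Cuts

The set $U$ is the symmetric difference of $F_L^{-1}(U)$ and the sets $F_{i-1}^{-1}(U\triangle f_i^{-1}(U))$ for $1\le i\le L$. Each of these sets is a disjoint union of fibers. By (11) and (12), these fibers have expected total boundary at most
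$$D_L(V)+LM\delta^+(U)\le2M/n+LM\delta^+(U).$$
Since $\delta(U)>0$ implies $\delta(U)\ge1$, this proves the second claim of Theorem 5.2.

### D.3 Approximation Guarantee

Assume that $G$ has an edge, so $\mathsf{OPT}\ge2$. Edges whose endpoints have different labels at level $L$ cost at most $nD_L(V)\le2M$ in expectation.

For any other edge $uv$, the cluster $T[u\vee v]$ lies in the lowest fiber containing both endpoints. Let $z$ be a third vertex of that fiber. At the first level where the labels of $u,v,z$ are not all distinct, $z$ shares a label with $u$ or $v$. So these edges cost at most $\mathsf{OPT}+\sum_{j=1}^LW_j$, where
$$W_j=\sum_{(u,v)}w_{uv}\,\big|\{z:F_{j-1}(u),F_{j-1}(v),F_{j-1}(z)\text{ distinct},\ F_j(z)=F_j(u)\}\big|$$
and the sum is over ordered pairs.

We first decouple $z$ from the edge. At one level, let $p_z(t)=\Pr[f(z)=t]$. Call the clocks *good* if $\min_t\tau_t/p_z(t)\le\Lambda$ for every $z$. Each such minimum is a standard exponential variable, so all levels are good except with probability $Ln^{-20}$. As every tree costs at most $n\cdot\mathsf{OPT}$, the exception is negligible.

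With good clocks, $f(z)=t''$ implies $\tau_{t''}\le\Lambda p_z(t'')$. For distinct $t,t',t''$, the event $\{f(u)=t,f(v)=t'\}$ is increasing in $\tau_{t''}$. Conditioning on the other clocks gives
$$\Pr[f(u)=t,\ f(v)=t',\ f(z)=t'',\text{ good}]\le\Lambda\Pr[f(u)=t,f(v)=t']\Pr[f(z)=t''].$$
Multiply this inequality over the levels below $j$, and sum over the three label sequences. We obtain
$$\begin{aligned}\mathbf E[W_j1_{\text{good}}]&\le\Lambda^L\sum_{t,t''}D_{j-1}(t)\,\mathbf E|F_{j-1}^{-1}(t'')|\,\Pr[f_j(t)=f_j(t'')]\\&=\Lambda^L\,\mathbf E\sum_tD_{j-1}(t)\,|F_j^{-1}(f_j(t))|.\end{aligned}\tag{14}$$

Let $S_k=\{t:|F_j^{-1}(f_j(t))|>2k\}$. The last expectation in (14) is at most
$$2D_{j-1}(V)+2\sum_{k=1}^{n-1}\mathbf E\,D_{j-1}(S_k),$$
and $D_{j-1}(V)\le\mathsf{OPT}$.

Let $\mathcal Q_k$ be the partition into the maximal clusters of size at most $k$ in an optimal tree $T^*$. An edge $uv$ is cut by $\mathcal Q_k$ exactly when $k<|T^*[u\vee v]|$. Hence
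$$\sum_{k=1}^{n-1}\sum_{Q\in\mathcal Q_k}\delta^+(Q)\le3\,\mathsf{OPT}.\tag{15}$$

If $t\in S_k\cap Q$ with $Q\in\mathcal Q_k$, then $f_j(t)\notin Q$ or $|F_j^{-1}(Q)\setminus Q|>k$. By Lemma D.2 and Markov's inequality,
$$\begin{aligned}\mathbf E\,D_{j-1}(S_k\cap Q)&\le M\delta^+(Q)+H^{j-1}\big(\gamma_{j-1}k+\delta^+(Q)\big)\min\Big\{1,\frac{M\delta^+(Q)}{\gamma_jk}\Big\}\\&\le3M^2\delta^+(Q).\end{aligned}$$
Summing over $Q$, $k$ and $j$ and using (15) gives $\mathbf E[\mathrm{cost}(T)]=O(L\Lambda^LM^2)\cdot\mathsf{OPT}$. ∎

## E Proof of Theorem 5.3

Fix a unit $x$, and mark the run on $G-x$ with primes. For $0\le i<L$, call $(i,t)$ a *change* if $t\in F_i(V)$ and $f_{i+1}(t)\ne f'_{i+1}(t)$.

**Lemma E.1.** *The distance $d(T,T')$ is at most $O(L\log n)$ times the number of changes.*

*Proof.* Let $F_{L+1}$ and $F'_{L+1}$ be the constant map $1$. The clusters of $T$ are exactly the nonempty sets
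$$C(j,s,p)=\{u:F_{j+1}(u)=s\text{ and the code of }F_j(u)\text{ begins with }p\},\qquad0\le j\le L.$$
The same description holds for $T'$.

Suppose that the address of $u$ differs between the runs, and let $(i,t)$ be the first change on its label sequence. Its memberships for $j<i$ are the same in both runs. Its memberships for $j\ge i$, in either run, are determined by $(i,t)$ and involve $O(L\log n)$ triples $(j,s,p)$. Every triple that does not arise from a change in this way defines the same set in both runs. ∎

The set $F_i(V)$ is independent of the randomness at level $i+1$. By Lemmas 3.1 and 5.5, the expected number of changes at level $i$, summed over all $x$, is at most
$$2\Gamma^2\Theta\ \mathbf E\sum_{t\in F_i(V)}\min\{1+1/\gamma_{i+1},\ n_t\}.\tag{16}$$
The sum is always at most $n^2$, so we may again assume that FADE returned covers. We split the labels into three classes.

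1. *The fiber has nonzero boundary.* That boundary has weight at least $1$. By (11), these labels contribute at most $n+D_i(V)/\gamma_{i+1}\le n+2Mn$ in expectation.
2. *The fiber has zero boundary and contains $t$.* It then contains the component of $t$. Fibers are disjoint, so these labels contribute at most $n$.
3. *The fiber has zero boundary and does not contain $t$.* Its vertices are mapped outside their components. Applying (13) to each component shows that the expected number of such vertices is at most $Mn^{-5}$. These labels contribute at most $Mn^{-4}$.

Thus (16) is $O(\Gamma^2\Theta Mn)$. Summing over the levels and applying Lemma E.1 proves the theorem. ∎

## F Proof of Theorem 6.1

Let $w$ be rescaled and let $\hat w=\max(w,\xi)$. We have $c(h)\le\hat c(h)$, $\hat c(U)\le2c(U)$ and $\hat\delta^+(U)\le2\delta^+(U)$. So Lemma 5.4 gives a $(\gamma_i,K^{O(1)})$-cover for $w$ at every level. Sections D.1 and D.3 use only this fact, weighted degrees at most $n^2$, and $\mathsf{OPT}\ge2$. The approximation guarantee follows.

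Passing from $w$ to $w'$ changes each $\ln\hat w_e$ by at most $2\nu$. Integrating Lemma 5.4 along the segment between the logarithmic weights shows that each $\ln Z_u^t$ changes by at most $2\Theta\nu$. By Lemma 3.1, each $f_i(t)$ changes with probability $O(\Theta\nu)$. The levels are independent, so each address changes with probability $O(L\Theta\nu)$. The points whose addresses are unchanged induce the same tree in both runs. ∎
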